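# What Survives Dense Measurement Error? Network Spillovers in Short Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can be learned about spillovers from a mismeasured network when neither the form of the error nor the method of denoising is specified. To each measurement process we attach a *resolution* $K$, which gauges how well it detects the exchange of two units. Resolution stays bounded as the number of units $n$ grows under aggregation to a fixed number of sectors and under node-level differential privacy. For networks of bounded degree, it also stays bounded under Gaussian noise or link misclassification of fixed size. Consider a stable Gaussian spatial autoregression with a fixed number of periods and a network record generated independently of covariates and disturbances. We prove that the randomly labelled data lie within Kullback–Leibler divergence $O(K)$, in both directions, of data from which the dependence across units has been removed. The bound is free of $n$ and holds even if the network is known up to labels. It follows that two parameter values can be separated at bounded resolution if and only if one group average of own-unit second moments separates them. We also design private releases that attain root-$n$ rates under identification conditions. Finally, for networks of degree $d$ with moderate spillovers, no contextual effects and $T\le n$ periods, the minimax error over all $\epsilon$-link-private releases, $\epsilon\ge1$, is of order $(T\min\{e^\epsilon,n/d\})^{-1/2}$.

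Keywords: network analysis, measurement error, Leontief inverse, contiguity, differential privacy

## 1. Introduction

Estimates of spillovers guide policies that work through social, financial and production links. Researchers rarely observe those links directly. They work with survey reports, sector tables, or files perturbed to protect confidentiality. Before choosing a correction for such errors, one would like to know whether the record still contains the information that the correction is meant to recover.

The literature mostly proceeds one error model at a time. Lewbel, Qu and Tang (2024) give conditions under which rare errors can be ignored. Lewbel, Qu and Tang (2025) correct misclassification at fixed rates when there are many groups, and Boucher and Houndetoungan (2025) use an estimated distribution of the network. A second strand exploits structure in the latent adjacency matrix $W_0$. Hayes and Levin (2026) smooth a low-rank network. Li, de Paula and Wang (2026), our starting point, regularize a low-rank plus sparse network against dense errors arising from reporting, imputation and disclosure. In their row-sparse regime, the error bound tends to zero only if the largest entry of the error does. These are sufficient conditions. They leave open what a stronger structural restriction, a better denoiser or a better disclosure rule could achieve when errors do not vanish.

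We answer this question for short Gaussian panels. We give the analyst the whole network except for the labels of its nodes, which is more than any restriction on rank or sparsity provides. The record is then useful only for learning who occupies which position. Its resolution $K$ measures how well it does so.

Our main result, Theorem 1, shows that all dependence across units is worth at most a constant times $K$ in Kullback–Leibler divergence, however large $n$ is. The record is arbitrary, provided that it is independent of the covariates and disturbances given the network. At bounded resolution, the only source of consistent inference is therefore the distribution of each unit's own data.

Theorem 2 turns this into a necessary and sufficient condition. If any measurement of bounded resolution, combined with any procedure, separates two parameter values, then so does a single group average of squared outcomes or of outcome–covariate products. Moments of this kind underlie the variance contrasts of Graham (2008) and identification through group sizes in Lee (2007). Variation in the diagonal of $W_0^2$ plays a related role in de Paula, Rasul and Souza (2025). The theorem says that, in our model, such variation is all that remains. At bounded resolution the spillover parameter has no uniformly consistent estimator on a ring, and its sign cannot be learned on a bipartite network.

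We then turn to errors that are introduced on purpose. Theorem 3 gives a node-private release that preserves the unit-level moments. It also shows that a release computed after seeing the covariates restores the root-$n$ rate under the usual identification conditions. Theorem 4 finds the minimax rate over all link-private releases, for moderate spillovers without contextual effects. Chakraborty, Chatterjee and Dalal (2024) estimate a peer effect privately from outcomes on a network, and Rutter, Liu and Rahimian (2026) release connectedness indices. Here the network is released before the outcomes are seen. Hayes and Levin (2024) give lower bounds for correctly observed networks, where the difficulty comes from growing degrees.

The closest probabilistic results that we know are those of Tang and Polyanskiy (2023) and Han and Niles-Weed (2024). They bound the divergence between randomly permuted *independent* observations and an i.i.d. sample, uniformly in $n$. We need to handle dependent observations together with an arbitrary record of the permutation. Our proof uses the comparison between noise and erasure of Samorodnitsky (2016) and Polyanskiy and Wu (2017), followed by a bound on how well the record locates one unit once others have been located. Tseng (2026) uses exact invariance to exchanges of non-respondents to study identification from aggregated relational data. We require only that exchanges be hard to detect.

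Section 2 defines resolution and computes it for four sources of error. Section 3 presents the model and the releases. Section 4 states the results, Section 5 applies them to specific networks, and Section 6 concludes. The appendix contains the proofs.

## 2. Motivation

A *measurement* is any rule $M$ that assigns to the $n\times n$ matrix $W_0$ the law $M(W_0)$ of a record $R$. The record may be a noisy matrix $W_0+E$, a table, a list of statistics or a synthetic network.

### 2.1 Why resolution matters

Fix a network $H$, whose nodes we call *positions*. For a permutation $\pi$, put $H^\pi_{ii'}=H_{\pi(i)\pi(i')}$, so that unit $i$ occupies position $\pi(i)$. All the matrices $H^\pi$ have the same rank, sparsity and spectrum. A method that relies on such features must work for every $\pi$.

Partition $\{1,\dots,n\}$ into $m$ known *cells*, such as sectors or villages, with $m=1$ allowed. Let $\mathcal G$ be the set of permutations that preserve each cell. For probability measures $P$ and $Q$, define
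$$
k_n(P,Q)=\int\min\{dP/dQ,\,n\}\,dP,
$$
with $dP/dQ=\infty$ on the singular part. We say that $M$ has **resolution at most $K$**, for this network and these cells, if $K=mK_0$ for some $K_0\ge1$ such that
$$
k_n\big(M(H^\pi),M(H^{\pi'})\big)\le K_0 \tag{1}
$$
whenever $\pi,\pi'\in\mathcal G$ differ by the exchange of two units.

With one cell, an empty record has resolution at most $1$. Every record, including $W_0$ itself, has resolution at most $n$. Condition (1) does not ask the errors to be additive, unbiased or independent across links.

### 2.2 Four sources of error

**Example 1 (Dense Gaussian noise).** Let $R=W_0+E$, with independent $N(0,\sigma^2)$ errors off the diagonal. Let $\omega$ be the largest Euclidean norm of a row or column of $H$. An exchange alters two rows and two columns, so $\|H^\pi-H^{\pi'}\|_F\le4\omega$. We may thus take $K=\exp(16\omega^2/\sigma^2)$. This is bounded for bounded-degree networks with bounded weights if $\sigma$ does not vanish. If all entries are $O(1/n)$, it is already bounded for $\sigma$ of order $n^{-1/2}$. ∎

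**Example 2 (Misclassified links).** Suppose that links are binary, in- and out-degrees are at most $d$, and entries are misreported independently with both error rates in $(0,1)$. Let $L$ bound the likelihood ratios for one entry. An exchange alters at most $8d$ entries, so we may take $K=L^{8d}$. If links and errors occur only within $m$ known groups, we may take $K=mL^{8d}$. ∎

**Example 3 (Aggregation and imputation).** Let $R$ be the table of total flows between $m$ sectors, or any network imputed from it. Exchanges within a sector leave the table unchanged, so we may take $K=m$. ∎

**Example 4 (Disclosure control).** Following Dwork et al. (2006), call $M$ *$\epsilon$-node-private* on a class of networks if $M(W)\le e^{k\epsilon}M(W')$ whenever $W$ and $W'$ belong to the class and agree outside the rows and columns of $k$ units. We may then take $K=e^{2\epsilon}$.

On binary networks with in- and out-degrees at most $d$, call $M$ *$\epsilon$-link-private* if adding, deleting or redirecting one link changes probabilities by at most the factor $e^\epsilon$. We may then take $K=e^{8d\epsilon}$.

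Approximate privacy is also covered. If $P(A)\le e^\epsilon Q(A)+\delta$ for all events $A$, then $dP\le e^\epsilon dQ+(dP-e^\epsilon dQ)_+$ gives $k_n(P,Q)\le e^\epsilon+n\delta$. ∎

## 3. Methodology

### 3.1 Model and unit-level moments

We observe $R$ and a panel with one covariate,
$$
Y_t=\lambda W_0Y_t+\beta X_t+\gamma W_0X_t+u_t,\qquad t=1,\dots,T. \tag{2}
$$
The disturbances have variance $s$, and $\theta=(\lambda,\beta,\gamma,s)$. Write
$$
B=(I-\lambda W_0)^{-1},\qquad \Pi=B(\beta I+\gamma W_0),\qquad \Gamma=\Pi\Pi^\top+sBB^\top .
$$
For standardized independent covariates, the own-unit moments $z_j=(x_{j1}y_{j1},\,y_{j1}^2)$ have mean
$$
v_j(\theta)=(\Pi_{jj},\Gamma_{jj}).
$$
We measure the difference between two parameter values by the largest standardized group contrast,
$$
\mathcal D(\theta,\theta')=\max_{S\ne\emptyset}\ |S|^{-1/2}\sum_{j\in S}|v_j(\theta)-v_j(\theta')| . \tag{3}
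$$
This quantity is unchanged when the network is relabelled.

### 3.2 Three releases and their estimators

The expansions
$$
B=\sum_{k\ge0}\lambda^kW_0^k,\qquad \Pi=\beta I+(\lambda\beta+\gamma)\sum_{k\ge1}\lambda^{k-1}W_0^k \tag{4}
$$
allow the holder of the network to prepare a release without knowing $\theta$. All noise variables below are independent, and $C_1$ is a sufficiently large constant.

**The diagonal release.** Publish two noisy copies of each $[W_0^k(W_0^l)^\top]_{jj}$, $k+l\ge1$, with Laplace noise of scale $C_1(k+l)^4/\epsilon$. By (4), $v_j(\vartheta)$ is affine in these numbers. The copies therefore give independent unbiased versions $\tilde v_j(\vartheta)$ and $\tilde v_j'(\vartheta)$. The estimator $\hat\theta$ minimizes
$$
\sum_j\big(z_j-\tilde v_j(\vartheta)\big)^\top\big(z_j-\tilde v_j'(\vartheta)\big). \tag{5}
$$

**The exposure release.** Suppose that the holder also sees $X_1$, but no outcomes. Let $\tilde X=\mathbb E[X_1\mid\operatorname{sign}X_1]$, which has bounded entries. Publish two noisy copies of each $W_0^k\tilde X$, $k\ge1$, with Laplace noise of scale $C_1k^3/\epsilon$. These give two versions $\tilde y(\vartheta)$ and $\tilde y'(\vartheta)$ of $\Pi(\vartheta)\tilde X$. Estimate $(\lambda,\beta,\gamma)$ by minimizing $(Y_1-\tilde y(\vartheta))^\top(Y_1-\tilde y'(\vartheta))$.

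**The link release.** Let $W_0=A/d$ with $A$ binary, and let $\gamma=0$ and $\epsilon\ge1$. Report each link with probability $1/2$ and each non-link with probability $p_0=(1+e^{\epsilon-1/2})^{-1}$, as in Wang et al. (2017). Call the result $\tilde A$, and set
$$
W_{ij}=\frac{\tilde A_{ij}-p_0}{d(1/2-p_0)}\quad(i\ne j),\qquad W_{ii}=0 .
$$
Also publish $\operatorname{tr}W_0^k$ and $\langle W,W_0^k\rangle$ for $k\ge1$, with Laplace noise of scale $80k^3/d$. Here $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. These give noisy versions $\tilde b_0(\lambda)$ and $\tilde b_1(\lambda)$ of $\operatorname{tr}B$ and $\langle W,B\rangle$. With $F=n/d$ and $\hat\Pi=T^{-1}\sum_tY_tX_t^\top$, estimate $(\lambda,\beta)$ by minimizing
$$
\frac{|\operatorname{tr}\hat\Pi-\beta\tilde b_0(\lambda)|}{\sqrt{nF}}+\frac{|\langle W,\hat\Pi\rangle-\beta\tilde b_1(\lambda)|}{F}. \tag{6}
$$

## 4. Asymptotic theory

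We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the largest absolute column and row sums, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|_{1,1}$ for the sum of absolute entries. For vectors, $|\cdot|$ is the Euclidean norm. Fix $b>1$ and $0<\bar\lambda<1$. The constants $c$ and $C$ never depend on $n$, the network or the measurement.

**Assumption 1 (Adjacency matrix).** $W_0$ belongs to the class $\mathcal W_n$ of matrices with zero diagonal such that $\|W_0^k\|_1\le b$ and $\|W_0^k\|_\infty\le b$ for all $k\ge1$.

**Assumption 2 (Parameters and shocks).** $\theta$ belongs to
$$\Theta=\{|\lambda|\le\bar\lambda,\ |\beta|\le b,\ |\gamma|\le b,\ 1/b\le s\le b\}.$$
The variables $x_{it}\sim N(0,1)$ and $u_{it}\sim N(0,s)$ are mutually independent.

**Assumption 3 (Measurement).** Given $W_0$, the record has law $M(W_0)$ and is independent of the covariates and disturbances.

Assumption 1 holds if all absolute row and column sums are at most one. It also holds for row-normalized undirected graphs whose degrees differ by at most the factor $b$. Lower bounds under Assumptions 2 and 3 carry over to any larger model, such as one that allows fixed effects, non-Gaussian shocks or endogenous errors.

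Our first result concerns a general random field $\xi=(\xi_1,\dots,\xi_n)$ indexed by positions. Draw $\pi$ uniformly from $\mathcal G$ and then $R$ from $M(H^\pi)$, both independently of $\xi$. Define:

- $P$, the law of $(R,\xi_{\pi(1)},\dots,\xi_{\pi(n)})$;
- $Q$, the same law when the $\xi_j$ are made independent and each keeps its own distribution.

**Theorem 1 (Decoupling).** *Let $\xi$ be jointly Gaussian, with $\xi_j\in\mathbb R^q$, $|\mathbb E\xi_j|\le b_0$ and covariance $b_0^{-1}I\preceq\Sigma\preceq b_0I$. Let $\alpha$ be the spectral norm of $\Sigma$ after its $q\times q$ diagonal blocks are set to zero. If $M$ has resolution at most $K$, then*
$$
\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le CK\alpha^2,
$$
*where $C$ depends only on $q$ and $b_0$.*

To apply the theorem, let $\xi_j=(x_{jt},y_{jt})_{t\le T}$ be generated by (2) with $W_0=H$. The map $(X_t,u_t)\mapsto(X_t,Y_t)$ and its inverse have bounded spectral norms. The hypotheses therefore hold with $q=2T$ and a constant $b_0$ that depends only on $b$ and $\bar\lambda$. We denote the two laws by $P_\theta$ and $Q_\theta$. Then $P_\theta$ is the law of the record and the panel when $W_0=H^\pi$.

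**Remark 1 (Sharpness).** The order $K\alpha^2$ cannot be improved. Take independent pairs of standard normals with correlation $\alpha\le1/2$, an empty record, and $K$ cells that are unions of pairs. The normalized cell sums are i.i.d. $N(0,1+\alpha)$ under $P$ and i.i.d. $N(0,1)$ under $Q$. Hence $\mathrm{KL}(P\|Q)\ge K\alpha^2/12$. ∎

Decoupling does not depend on linearity. The next result covers discrete data with any weakly dependent structure, provided that each unit's data are occasionally idiosyncratic.

**Proposition 1 (Discrete data).** *Let $\xi_j'\in\{1,\dots,q\}$. Suppose that, for each $x$, the covariance matrix of $(\mathbb 1\{\xi_j'=x\})_{j\le n}$ has spectral norm at most $b_0$. Form $\xi$ by independently replacing each $\xi'_j$ with a uniform draw with probability $2\varrho\in(0,1]$. If $M$ has resolution at most $K$, then $\mathrm{KL}(P\|Q)\le CK$, where $C$ depends only on $q$, $b_0$ and $\varrho$.*

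We return to model (2). Call a sequence of tests *consistent* if both error probabilities tend to zero uniformly over $W_0=H_n^\pi$, $\pi\in\mathcal G$. The tests may depend on $H_n$, the measurement and the two parameter values.

**Theorem 2 (What survives).** *Fix $T$, and suppose that Assumptions 1–3 hold. For any $H_n\in\mathcal W_n$ and $\theta_n,\theta_n'\in\Theta$, the following are equivalent.*

*(a) For some cells and measurements of bounded resolution, there is a consistent test of $\theta_n$ against $\theta'_n$.*

*(b) $\mathcal D(\theta_n,\theta_n')\to\infty$.*

*(c) For some sets $S_n$, comparing $\sum_{j\in S_n}x_{j1}y_{j1}$ or $\sum_{j\in S_n}y_{j1}^2$ with a threshold gives a consistent test, the cells being $S_n$ and its complement.*

*Moreover, if the resolution and $\mathcal D(\theta_n,\theta_n')$ are both bounded, then $P_{\theta_n}$ and $P_{\theta_n'}$ are mutually contiguous.*

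**Corollary 1 (A lower bound for every network).** *Fix $T$, and suppose that Assumptions 1–3 hold. There is $c>0$ with the following property. Let $H\in\mathcal W_n$, let $M$ have resolution at most $K$, and put*
$$\lambda_*=c\min\{K^{-1/2},n^{-1/6}\}.$$
*For every estimator there are $\pi\in\mathcal G$ and $\theta\in\{(\pm\lambda_*,1,0,1)\}$ under which $\Pr(|\hat\lambda-\lambda|\ge\lambda_*)\ge1/3$.*

Uniform root-$n$ estimation therefore requires resolution of order $n$, the order attained by exact observation. This is so for every network in $\mathcal W_n$, whatever its rank or sparsity.

We next show what carefully designed errors can preserve.

**Theorem 3 (Performance of the node-private releases).** *Fix $\epsilon>0$ and $c_0>0$, and suppose that Assumptions 1 and 2 hold.*

*(a) The diagonal release is $\epsilon$-node-private on $\mathcal W_n$ and satisfies Assumption 3. Suppose that*
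$$
\sum_j|v_j(\vartheta)-v_j(\theta)|^2\ge c_0n|\vartheta-\theta|^2\quad\text{for all }\vartheta\in\Theta. \tag{7}
$$
*Then $\mathbb E|\hat\theta-\theta|\le Cn^{-1/2}$.*

*(b) The exposure release is $\epsilon$-node-private on $\mathcal W_n$ for every value of $X_1$. Suppose that $|\lambda\beta+\gamma|\ge c_0$ and that*
$$\|a_0I+a_1W_0+a_2W_0^2\|_F^2\ge c_0n|a|^2\quad\text{for all }a\in\mathbb R^3.$$
*Then the estimator of $(\lambda,\beta,\gamma)$ has expected error at most $Cn^{-1/2}$.*

The conditions in (b) are quantitative forms of those in Bramoullé, Djebbari and Fortin (2009). The exposure release escapes Theorem 2 because it depends on the covariates. The independence in Assumption 3 therefore cannot be dropped.

Link privacy is weaker than node privacy when degrees are large. For it we obtain the exact rate, uniformly in $n$, $T$, $d$ and $\epsilon$.

**Theorem 4 (Optimal link-private release).** *Suppose that Assumptions 2 and 3 hold with $\bar\lambda<1/\sqrt2$. Let $n\ge16$, $1\le d\le n/8$, $1\le T\le n$ and $\epsilon\ge1$. Then*
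$$
\inf_M\ \inf_{\hat\lambda}\ \sup_{A,\theta}\ \mathbb E|\hat\lambda-\lambda|\ \asymp\ \frac1{\sqrt{T\min\{e^\epsilon,\ n/d\}}}.
$$
*Here $M$ ranges over all $\epsilon$-link-private releases. The network is $W_0=A/d$, where $A$ is binary with zero diagonal, in- and out-degrees at most $d$, and at least $nd/8$ links. The parameter ranges over $\theta\in\Theta$ with $\gamma=0$ and $|\beta|\ge1/b$. The constants depend only on $b$ and $\bar\lambda$, and the link release attains the rate.*

For fixed $\epsilon$, the rate stops improving once $n/d$ exceeds $e^\epsilon$. Matching the rate $(Tn/d)^{-1/2}$ requires $\epsilon\ge\log(n/d)-O(1)$.

## 5. Applications

Throughout this section $T$ is fixed and Assumptions 1 and 2 hold. The impossibility statements concern records that satisfy Assumption 3.

### 5.1 Networks in which all positions are alike

Suppose that $\|H_n\|_2\le1$ and that the automorphisms of $H_n$ act transitively on positions. Row-normalized rings, tori and groups of equal size are examples. Then $v_j(\theta)$ does not depend on $j$.

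Fix an interior $\theta$. Keep $\gamma$, move $\lambda$ to $\lambda'$, and let primes denote the new parameter value. Choose
$$
\beta'=\frac{\Pi_{11}-\gamma(B'H_n)_{11}}{B'_{11}},\qquad s'=\frac{\Gamma_{11}-(\Pi'\Pi'^\top)_{11}}{(B'B'^\top)_{11}} .
$$
If $y=B'x$, then $|y-x|\le|y|$, and so $x^\top B'x\ge|x|^2/2$. The denominators are thus at least $1/2$ and $1/4$. Hence $\beta'$ and $s'$ are Lipschitz in $\lambda'$, uniformly in $n$.

For a small fixed value of $\lambda'-\lambda$, we obtain $\theta_n'\in\Theta$ with $\mathcal D(\theta,\theta_n')=0$. By Theorem 2, no estimator of $\lambda$ is uniformly consistent at bounded resolution. This holds even if $\gamma$ is known to be zero.

The ring has two links per unit, and it satisfies the network condition of Theorem 3(b) for $n\ge5$. Gaussian noise of any fixed variance nevertheless defeats every denoising method on it. So does every node-private release of the network alone. At the same privacy level, the exposure release achieves the root-$n$ rate whenever $\lambda\beta+\gamma\ne0$.

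### 5.2 Bipartite networks

For trees, square grids and buyer–seller networks, $DH_nD=-H_n$ for a diagonal matrix $D$ of signs. Replacing $(\lambda,\gamma)$ by $(-\lambda,-\gamma)$ replaces $\Pi$ by $D\Pi D$ and $\Gamma$ by $D\Gamma D$. The diagonals are unchanged, so $\mathcal D=0$. At bounded resolution, positive and negative spillovers cannot be consistently distinguished, however irregular the network is.

### 5.3 Groups of unequal size

Suppose that each unit averages over the other members of its group. In a group of size $g$,
$$
\Pi_{jj}=\beta+\frac{\lambda(\lambda\beta+\gamma)}{(1-\lambda)(g-1+\lambda)}=:\Pi^{(g)} .
$$
Let three fixed sizes $2\le g_1<g_2<g_3$ each account for a share of units bounded away from zero. Fix $\theta$ with $\lambda(\lambda\beta+\gamma)\ne0$. Then
$$
\frac{\Pi^{(g_1)}-\Pi^{(g_2)}}{\Pi^{(g_2)}-\Pi^{(g_3)}}=\frac{(g_2-g_1)(g_3-1+\lambda)}{(g_3-g_2)(g_1-1+\lambda)} .
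$$
This ratio determines $\lambda$. The three slopes then determine $\beta$ and $\gamma$, and $\Gamma_{jj}$ determines $s$. The inverse map is smooth near the true moments and $\Theta$ is bounded, so (7) holds. By Theorem 3(a), identification through group sizes, as in Lee (2007), survives node privacy at the root-$n$ rate.

## 6. Conclusions

In a short Gaussian panel, an exogenous record of bounded resolution supports consistent inference only through the distribution of each unit's own data. Knowing the rank, the sparsity or even the whole shape of the network does not change this. When the error is imposed for confidentiality, releasing noisy exposures can preserve what no private release of the network alone can.

Some questions remain open. The constant in Theorem 1 depends on $T$, and we have not determined how fast $T$ may grow. The characterization in Theorem 2 is specific to Gaussian data, since higher own-unit moments can otherwise be informative. Theorem 4 covers neither contextual effects nor spillovers near the stability boundary.

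## Appendix A. Proofs of main results

### A.1 Notation and auxiliary results

Write $\mathcal L(\cdot)$ for a law, $V\circ\pi=(V_{\pi(i)})_i$, and $\varphi_h=N(0,hI)$. We use three standard facts about Gaussian measures.

Let $\nu$ be Gaussian with positive definite covariance at most $b_0I$, and let $\mu$ be any law. Then
$$
\mathrm{KL}(\mu*\varphi_h\|\nu*\varphi_h)\le\frac{b_0}{b_0+h}\,\mathrm{KL}(\mu\|\nu), \tag{A.1}
$$
$$
\mathrm{KL}(\nu*\varphi_h\|\mu*\varphi_h)\le\frac{b_0}{h}\,\mathrm{KL}(\mu\|\nu). \tag{A.2}
$$
For (A.1), the derivative of $f(t)=\mathrm{KL}(\mu*\varphi_t\|\nu*\varphi_t)$ is minus one half of the relative Fisher information. The logarithmic Sobolev inequality (Gross, 1975) bounds $f(t)$ by $(b_0+t)/2$ times that information. Thus $f'(t)\le-f(t)/(b_0+t)$, which integrates to (A.1).

For (A.2), joint convexity bounds the left side by $\mathsf W_2^2(\mu,\nu)/(2h)$, where $\mathsf W_2$ is the Wasserstein distance. Talagrand (1996) gives $\mathsf W_2^2(\mu,\nu)\le2b_0\mathrm{KL}(\mu\|\nu)$.

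Third, let $\ell_\Delta$ be the likelihood ratio of $N(0,I+\Delta)$ to $N(0,I)$. If $\|\Delta\|_2<1$ and $\|\Delta'\|_2<1$, direct integration gives
$$
\mathbb E_{N(0,I)}[\ell_\Delta\ell_{\Delta'}]=\det(I-\Delta\Delta')^{-1/2}. \tag{A.3}
$$

We also need to enlarge the record. Since $\min\{xy,n\}\le\min\{x,n\}(1+y)$,
$$
k_n(P\otimes P',Q\otimes Q')\le k_n(P,Q)\,\big(2+\chi^2(P'\|Q')\big). \tag{A.4}
$$

**Lemma 1.** *Partition at most $n$ positions into types $I_1,\dots,I_r$. Let $\pi$ be uniform over the permutations that preserve types. Let the conditional laws of $R$ given $\pi$ satisfy (1) for exchanges within a type, and let $V$ be independent of $(\pi,R)$. Suppose that there are laws $\nu_c$, Markov kernels $\mathsf N_c$, and numbers $\kappa\ge0$, $d_j\ge0$ and $\eta\in[0,1)$ with the following properties.*

*(i) For every set $S$ of positions and every probability vector $p$ on $I_c\setminus S$,*
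$$
\mathbb E\,\mathrm{KL}\Big(\sum_jp_j\mathcal L(V_j\mid V_S)\,\Big\|\,\nu_c\Big)\le\kappa\sum_jp_j^2+\Big(\sum_jp_jd_j\Big)^2 .
$$

*(ii) $\mathrm{KL}(\mu\mathsf N_c\|\nu_c\mathsf N_c)\le\eta\,\mathrm{KL}(\mu\|\nu_c)$ for every law $\mu$.*

*Form $U$ by passing each $V_j$, $j\in I_c$, independently through $\mathsf N_c$. Let $\bar\nu$ be the product law with marginal $\nu_c\mathsf N_c$ on $I_c$, and put $\tau=-\log(1-\eta)$. Then*
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(U\circ\pi\mid R)\,\|\,\bar\nu\big)\le2K_0\Big[r\kappa\tau+(1+\tau)\sum_c\frac{\big(\sum_{j\in I_c}d_j\big)^2}{|I_c|}\Big].
$$

*Proof.* **Step 1: replace noise by erasure.** Condition on $R$ and consider one coordinate. The reference law is a product. By the chain rule, the divergence is that of the other coordinates plus the conditional divergence of this one. By (ii), applying the kernel multiplies the second term by at most $\eta$. The result is at most $1-\eta$ times the divergence with this coordinate deleted, plus $\eta$ times the divergence with the coordinate kept free of noise.

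Repeating this for each coordinate bounds the quantity in the lemma by
$$
\mathbb E\,\mathrm{KL}\Big(\mathcal L\big((V_{\pi(i)})_{i\in A}\mid R\big)\,\Big\|\,\bigotimes_{i\in A}\nu_{c(i)}\Big). \tag{A.5}
$$
Here $c(i)$ is the type of $i$, and $A$ is an independent random set that contains each unit independently with probability $\eta$.

**Step 2: reveal the earlier positions.** Fix $A$ and expand (A.5) by the chain rule. Consider the term of a unit $i$ of type $c$, and let $A'$ be the set of earlier units in $A$. By convexity, conditioning also on $\pi|_{A'}$ can only increase this term.

Given $(R,\pi|_{A'})$, the set $S=\pi(A')$ is fixed. The position $\pi(i)$ is independent of $V$ and has some law $p$ on the free positions $\mathcal F=I_c\setminus S$. By (i), the term is at most
$$
\mathbb E\Big[\kappa\sum_jp_j^2+\Big(\sum_jp_jd_j\Big)^2\Big]. \tag{A.6}
$$

**Step 3: bound the posterior.** Condition on $\pi|_{A'}$ and put $N=|\mathcal F|$. Let $f_j$ be the density of $R$ given also $\pi(i)=j$, and let $\bar f=N^{-1}\sum_{j\in\mathcal F}f_j$. Then $p_j=f_j/(N\bar f)$, so
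$$\mathbb Ep_j^2=N^{-2}\int f_j^2/\bar f.$$

Let $\phi(x)=x^2$ for $x\le n$ and $\phi(x)=2nx-n^2$ otherwise. This function is convex and satisfies $\phi(x)\le2x\min\{x,n\}$. The divergence $D_\phi(f\|g)=\int\phi(f/g)g$, with the usual convention on $\{g=0\}$, is therefore jointly convex and at most $2k_n$. Since $f_j/\bar f\le n$,
$$
\int f_j^2/\bar f=D_\phi(f_j\|\bar f)\le\max_{j'\in\mathcal F}D_\phi(f_j\|f_{j'}).
$$
Exchanging the positions $j$ and $j'$ pairs the permutations averaged in $f_j$ with those averaged in $f_{j'}$. Joint convexity and (1) bound the maximum by $2K_0$. Thus
$$
\mathbb E\big[p_j^2\,\big|\,\pi|_{A'}\big]\le2K_0/N^2 . \tag{A.7}
$$

**Step 4: sum over units.** Write $n_c=|I_c|$ and $D_c=\sum_{j\in I_c}d_j$. By (A.7), the first part of (A.6) is at most $2K_0\kappa/N$. By Minkowski's inequality, the second is at most $2K_0N^{-2}\,\mathbb E(\sum_{j\in\mathcal F}d_j)^2$. The set $\mathcal F$ is a uniform $N$-subset of $I_c$, so
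$$
\mathbb E\Big(\sum_{j\in\mathcal F}d_j\Big)^2\le\Big(\frac{N^2}{n_c^2}+\frac N{n_c}\Big)D_c^2 .
$$
Hence (A.6) is at most
$$2K_0\Big[\frac{\kappa+D_c^2/n_c}{N}+\frac{D_c^2}{n_c^2}\Big].$$

As $i$ runs through $A\cap I_c$, the number $N$ takes the values $n_c,n_c-1,\dots$. Let $\psi(\eta)$ be the expected sum of $1/N$ over these units. Then $\psi(0)=0$ and
$$
\psi'(\eta)=n_c\,\mathbb E\frac1{1+\mathrm{Bin}(n_c-1,1-\eta)}=\frac{1-\eta^{n_c}}{1-\eta}.
$$
So $\psi(\eta)\le\tau$. There are at most $n_c$ units of type $c$, and summing over types proves the lemma. ∎

### A.2 Proof of Theorem 1

Lemma 1 compares each position with a law common to its type. We first move the differences between positions into the record.

**Step 1: split the field.** Put $h=1/(8b_0)$. Partition the set of $q\times q$ covariance matrices bounded by $b_0I$ into $C$ bins of spectral diameter at most $h/4$. A *type* is a nonempty set of positions that share a cell and a bin for $\Sigma_{jj}$. There are at most $Cm$ types. For each type $c$, let $\Sigma_c$ be one of its blocks $\Sigma_{jj}$. Define
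$$
\Psi_j=hI+\Sigma_{jj}-\Sigma_{c(j)},\qquad \Omega=\Sigma-\operatorname{diag}(\Psi_j)-2hI .
$$
Then
$$\tfrac34hI\preceq\Psi_j\preceq\tfrac54hI,\qquad (2b_0)^{-1}I\preceq\Omega\preceq b_0I.$$
The diagonal block $\Omega_{jj}=\Sigma_c-3hI=:\Omega_c$ depends only on the type. The off-diagonal blocks of $\Omega$ are those of $\Sigma$.

We may write
$$
\xi=\zeta+V+G+G'
$$
with independent summands. Here the $\zeta_j\sim N(\mathbb E\xi_j,\Psi_j)$ are independent, $V\sim N(0,\Omega)$, and $G,G'\sim\varphi_h$. We obtain $Q$ by making the $V_j$ independent with laws $\nu_c=N(0,\Omega_c)$.

**Step 2: enlarge the record.** Reveal the type of every $\pi(i)$, and condition on these types. After renaming the units, $\pi$ is uniform over the permutations that preserve types.

Reveal also $\zeta\circ\pi$, and put $\bar R=(R,\zeta\circ\pi)$. An exchange alters the laws of two coordinates of $\zeta\circ\pi$. Their means are bounded, and
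$$2\Psi_j^{-1}-\Psi_{j'}^{-1}\succeq\tfrac4{15h}I.$$
The $\chi^2$ divergence caused by an exchange is therefore at most $C$. By (A.4), $\bar R$ satisfies (1) with $CK_0$ in place of $K_0$. Everything revealed has the same law under $P$ and $Q$.

**Step 3: verify condition (i) with $d_j=0$.** For $j\in I_c\setminus S$, put
$$Z_j=\Omega_c^{-1/2}\Omega_{jS}\Omega_{SS}^{-1/2}.$$
The conditional covariance of $V_j$ given $V_S$ is at least $(2b_0)^{-1}I$. Hence $\|Z_j\|_2^2\le1-(2b_0^2)^{-1}$.

Let $\Xi$ be the block matrix with blocks $\Xi_{jk}=Z_jZ_k^\top$. The stacked matrix $(\Omega_{jS})_j$ is a submatrix of the off-diagonal part of $\Sigma$. Therefore $\|\Xi\|_2\le4b_0^2\alpha^2$.

Let $\ell_j$ be the likelihood ratio of $\mathcal L(V_j,V_S)$ to $\nu_c\otimes\mathcal L(V_S)$. After whitening, it equals $\ell_\Delta$ with
$$\Delta=\begin{pmatrix}0&Z_j\\Z_j^\top&0\end{pmatrix}.$$
By (A.3), $\mathbb E[\ell_j\ell_k]=\det(I-\Xi_{jk})^{-1}$ under the product law. The $q\times q$ matrices $\Xi_{jk}$ have norm at most $1-(2b_0^2)^{-1}$, so Taylor's theorem gives
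$$
\det(I-\Xi_{jk})^{-1}\le1+\operatorname{tr}\Xi_{jk}+C\|\Xi_{jk}\|_F^2 .
$$
Since $\mathrm{KL}\le\chi^2$, the left side of (i) is at most
$$
\sum_{j,k}p_jp_k\big(\operatorname{tr}\Xi_{jk}+C\|\Xi_{jk}\|_F^2\big)\le\big(q\|\Xi\|_2+Cq\|\Xi\|_2^2\big)\sum_jp_j^2 .
$$
For the second term we used $p_jp_k\le(p_j^2+p_k^2)/2$ and $\sum_k\|\Xi_{jk}\|_F^2\le q\|\Xi\|_2^2$. Since $\alpha\le b_0$, condition (i) holds with $\kappa=C\alpha^2$.

**Step 4: conclude.** Take $U=V+G$. By (A.1), condition (ii) holds with $\eta=b_0/(b_0+h)$. Let $\mu_{\bar R}=\mathcal L(U\circ\pi\mid\bar R)$ under $P$. Lemma 1 gives
$$
\mathbb E\,\mathrm{KL}(\mu_{\bar R}\|\bar\nu)\le CmK_0\alpha^2 .
$$
Given what has been revealed, the data minus $\zeta\circ\pi$ have law $\mu_{\bar R}*\varphi_h$ under $P$ and law $\bar\nu*\varphi_h$ under $Q$. Data processing now bounds $\mathrm{KL}(P\|Q)$. The law $\bar\nu$ is Gaussian with covariance at most $b_0I$, so (A.2) and data processing bound $\mathrm{KL}(Q\|P)$. ∎

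### A.3 Proof of Proposition 1

Let $\mu_j$ be the law of $\xi_j'$, and let $\mathsf u$ be the uniform law. Refine the cells into at most $Cm$ types, within which $\mu_j$ differs from a fixed law $\mu_c$ by at most $\varrho/(2q)$ at each point. Put
$$e_j=(1-2\varrho)(\mu_j-\mu_c)/\varrho.$$
Then $\mathsf u\pm e_j$ are probability vectors with entries in $[1/(2q),3/(2q)]$.

Let $V_j=\xi_j'$ with probability $(1-2\varrho)/(1-\varrho)$, and otherwise draw $V_j$ from $\mathsf u-e_j$. Its law is
$$
\nu_c=\frac{(1-2\varrho)\mu_c+\varrho\,\mathsf u}{1-\varrho},
$$
which depends only on the type and is at least $\varrho/q$ at each point.

Form $U_j$ by erasing $V_j$ with probability $\varrho$. Condition (ii) holds with $\eta=1-\varrho$. Filling the erasures with independent draws $\zeta_j\sim\mathsf u+e_j$ produces a field with the law of $\xi$. Making the $V_j$ independent produces $Q$.

Reveal the types and $\zeta\circ\pi$, as before. This multiplies $K_0$ by at most $9$. The left side of (i) is at most
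$$
\sum_x\frac{\operatorname{Var}\big(\mathbb E[\sum_jp_j\mathbb 1\{V_j=x\}\mid V_S]\big)}{\nu_c(x)}\le\frac{q^2(b_0+1)}\varrho\sum_jp_j^2 .
$$
Lemma 1 and data processing complete the proof. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *Under Assumptions 1–3, with $T$ fixed and resolution at most $K$,*
$$\mathrm{KL}(Q_\theta\|Q_{\theta'})\le CK\,\mathcal D(\theta,\theta')^2.$$

*Proof.* Let $\Sigma_{jj}$ and $\Sigma'_{jj}$ be the covariances of $\xi_j$ under the two parameter values. Put
$$w_j=\|\Sigma_{jj}-\Sigma_{jj}'\|_2\le\sqrt2\,|v_j(\theta)-v_j(\theta')|.$$
With $h=1/(8b_0)$, let $S_0=\{j:w_j>h\}$. By (3), $h|S_0|\le\sqrt2\,\mathcal D|S_0|^{1/2}$, so $|S_0|\le C\mathcal D^2$.

Reveal which unit occupies each position in $S_0$. The $\xi_j$ are independent under both laws, so these positions add at most $C|S_0|$ to the divergence.

For the remaining positions, carry out Steps 1 and 2 of Section A.2, with the types, $\Psi_j$ and $\Omega_c$ computed from $\theta'$. The enlarged record then has the same law under both parameter values. Under $\theta'$, the $V_j$ are independent with laws $\nu_c$. Under $\theta$, they are independent with laws $N(0,\Omega_c+\Sigma_{jj}-\Sigma'_{jj})$.

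We have $\Omega_c\succeq5hI$ and $w_j\le h$. By (A.3), $\chi^2(\mathcal L(V_j)\|\nu_c)\le Cw_j^2$. By Minkowski's inequality, condition (i) holds with $\kappa=0$ and $d_j=Cw_j$. By (3), each of the at most $Cm$ types satisfies
$$\Big(\sum_{j\in I_c}d_j\Big)^2\Big/|I_c|\le C\mathcal D^2.$$
Lemma 1 and data processing give the result. ∎

*Proof of Theorem 2.* For any laws $P,Q$ and any event $A$,
$$P(A)\log\frac1{Q(A)}\le\mathrm{KL}(P\|Q)+\log2.$$
Bounded divergence therefore implies contiguity.

Suppose that $K$ and $\mathcal D$ are bounded. By Theorem 1 and Lemma 2, adjacent laws in the chain
$$
P_{\theta_n},\quad Q_{\theta_n},\quad Q_{\theta'_n},\quad P_{\theta_n'}
$$
are mutually contiguous. This proves the last assertion of the theorem.

(a)⇒(b). If (b) fails, then $\mathcal D$ is bounded along a subsequence. Along it, $P_{\theta_n}$ and $P_{\theta_n'}$ are mutually contiguous. No test then has vanishing errors even on average over $\pi$.

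(b)⇒(c). Let $S$ attain the maximum in (3). For one of the two coordinates of $v_j(\theta_n)-v_j(\theta_n')$ and one sign, the terms of that sign have absolute sum at least $\mathcal D|S|^{1/2}/4$. Let $S_n\subseteq S$ index these terms.

The corresponding statistic in (c) thus has means that differ by at least $\mathcal D|S_n|^{1/2}/4$. It is a quadratic form, with squared Frobenius norm at most $|S_n|$, in a Gaussian vector with bounded covariance. Its variance is therefore at most $C|S_n|$. Its law is unchanged by permutations that preserve $S_n$. Chebyshev's inequality gives (c).

(c)⇒(a). Two cells and an empty record have resolution at most $2$. ∎

*Proof of Corollary 1.* Put $\theta_\pm=(\pm\lambda_*,1,0,1)$. At $\lambda=\gamma=0$ the covariance of $\xi$ is block diagonal, so $\alpha\le C\lambda_*$ at $\theta_\pm$.

The vector $v_j=(B_{jj},2(BB^\top)_{jj})$ is a power series in $\lambda$ whose $k$th coefficient is at most $C(k+1)$. Its linear coefficient is a multiple of $H_{jj}=0$. The even terms cancel in the difference, so
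$$|v_j(\theta_+)-v_j(\theta_-)|\le C\lambda_*^3.$$
Revealing $\pi$ gives $\mathrm{KL}(Q_{\theta_+}\|Q_{\theta_-})\le Cn\lambda_*^6$. By Theorem 1 and Pinsker's inequality,
$$
\mathrm{TV}(P_{\theta_+},P_{\theta_-})\le C\big(\sqrt K\lambda_*+\sqrt n\lambda_*^3\big)\le\tfrac13
$$
if $c$ is small. The events $\{|\hat\lambda-\lambda_*|<\lambda_*\}$ and $\{|\hat\lambda+\lambda_*|<\lambda_*\}$ are disjoint. The two error probabilities, averaged over $\pi$, therefore sum to at least $2/3$. ∎

### A.5 Proof of Theorem 3

**Privacy.** Adding Laplace noise of scale $w$ to a vector whose $\ell_1$ change is at most $\Delta$ changes probabilities by at most the factor $e^{\Delta/w}$. The exponents add over the released vectors (Dwork et al., 2006).

Suppose that $W,W'\in\mathcal W_n$ agree outside the rows and columns of $t$ units. Then $|W-W'|_{1,1}\le4bt$. Telescope the powers and use
$$|A_1A_2A_3|_{1,1}\le\|A_1\|_1|A_2|_{1,1}\|A_3\|_\infty.$$
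This gives
$$
|W^k-W'^k|_{1,1}\le4b^3kt,\qquad |W^k(W^l)^\top-W'^k(W'^l)^\top|_{1,1}\le4b^4(k+l)t .
$$
The series $\sum_{k+l\ge1}(k+l)^{-3}$ and $\sum_{k\ge1}k^{-2}$ converge, and $|\tilde X_i|\le1$. Both releases are therefore $\epsilon$-node-private when $C_1$ is large enough in terms of $b$.

**A common inequality.** In both parts we observe a vector $z=v(\theta)+e$ of dimension at most $2n$, where $v(\vartheta)=\sum_rc_r(\vartheta)a_r$ and the vectors $a_r$ have uniformly bounded entries.

In (a), $z$ stacks the $z_j$, and we use separate indices $r$ for its two components. In (b), we condition on $\tilde X$ and take
$$z=Y_1,\qquad a_r=W_0^r\tilde X,\qquad e=\Pi(X_1-\tilde X)+Bu_1,$$
with $\theta$ standing for $(\lambda,\beta,\gamma)$. In both cases $\mathbb E(a^\top e)^2\le C|a|^2$ for every fixed vector $a$.

The two released copies replace $a_r$ by $a_r+\eta_r$ and $a_r+\eta_r'$. The two noise families are independent of each other and of $e$. Each noise vector has independent centred entries, with standard deviation at most some $w_r\ge1$. The $w_r$ grow polynomially in the powers involved. By (4), the $c_r$ and their gradients decay geometrically, up to polynomial factors. Hence
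$$\sum_rw_r\sup_\Theta\big(|c_r|+|\nabla c_r|\big)\le C.$$

Expand the criterion as
$$
|v(\vartheta)-v(\theta)|^2+|e|^2+J(\vartheta).
$$
The remainder $J$ is a sum of the inner products
$$a_r^\top e,\quad a_r^\top\eta_{r'},\quad a_r^\top\eta'_{r'},\quad e^\top\eta_r,\quad e^\top\eta_r',\quad \eta_r^\top\eta'_{r'},$$
each multiplied by the corresponding coefficients. Each inner product has $L^2$ norm at most $C\sqrt n$ times the weights $w$ of its indices. The Lipschitz constant $\Lambda$ of $J$ on $\Theta$ therefore satisfies $\mathbb E\Lambda\le C\sqrt n$. Since $\hat\theta$ minimizes the criterion,
$$
|v(\hat\theta)-v(\theta)|^2\le\Lambda|\hat\theta-\theta| . \tag{A.8}
$$
Together with (7), this proves (a).

**Part (b).** The entries of $\tilde X$ are i.i.d., bounded and centred, with variance $\varsigma>0$. Each $\tilde X^\top(W_0^k)^\top W_0^l\tilde X$ has variance at most $Cn$. By (4),
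$$
\Big||v(\vartheta)-v(\theta)|^2-\varsigma\|\Pi(\vartheta)-\Pi(\theta)\|_F^2\Big|\le\Lambda'|\vartheta-\theta|
$$
for all $\vartheta$, where $\mathbb E\Lambda'\le C\sqrt n$.

Let $(\Delta_\lambda,\Delta_\beta,\Delta_\gamma)=\theta-\vartheta$. Direct multiplication gives
$$
\Pi(\theta)-\Pi(\vartheta)=B(\theta)B(\vartheta)\,(a_0I+a_1W_0+a_2W_0^2),
$$
where
$$
a_0=\Delta_\beta,\qquad a_1=\Delta_\gamma+\beta\Delta_\lambda-\lambda\Delta_\beta,\qquad a_2=\gamma\Delta_\lambda-\lambda\Delta_\gamma .
$$
Since $a_2+\lambda a_1+\lambda^2a_0=(\lambda\beta+\gamma)\Delta_\lambda$, we have $|\vartheta-\theta|\le C|a|$. The inverses of $B(\theta)$ and $B(\vartheta)$ are bounded. Thus
$$\|\Pi(\vartheta)-\Pi(\theta)\|_F^2\ge cn|\vartheta-\theta|^2.$$
With (A.8), this gives $|\hat\theta-\theta|\le C(\Lambda+\Lambda')/n$. ∎

### A.6 Proof of Theorem 4

Put $N=\min\{e^\epsilon,n/d\}$.

**Lower bound, Step 1: a random network.** Designate $\lceil n/8\rceil$ units as receivers and the others as senders. Draw $A$ uniformly from the networks in which:

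- each receiver links to exactly $d$ senders;
- each sender is chosen at most $d$ times;
- there are no other links.

Given all links but one, the remaining link has at least
$$n-2\lceil n/8\rceil-d\ge n/2$$
admissible senders. The same count shows that the set of networks is nonempty.

Any two choices for the remaining link differ by one redirection. Given also $R$, each choice therefore has probability at most $2e^\epsilon/n$. Let $A_i$ be row $i$, and let $A_{-i}$ collect the other rows. Ordering the links of receiver $i$ at random and summing over them gives
$$
\Pr(A_{ij}=1\mid R,A_{-i})\le\min\{1,2de^\epsilon/n\}\le2dN/n . \tag{A.9}
$$

**Lower bound, Step 2: the divergence.** Let $P_\pm$ be the laws of the record and the panel at $\theta=(\pm\lambda_*,1,0,1)$, where
$$\lambda_*=\frac{\bar\lambda}{8\sqrt{TN}}.$$
The senders' outcomes are i.i.d. $N(0,2)$. Put $s_*=1+2\lambda_*^2/d$, and for each receiver let $r_i=(y_{it}-x_{it})_{t\le T}/\sqrt{s_*}$.

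Define a law $P_0$ under which the record, the covariates and the senders' outcomes are distributed as under $P_\pm$, while the $r_i$ are independent $N(0,I_T)$ vectors, independent of everything else. This law does not depend on the sign.

Expand $\mathrm{KL}(P_\pm\|P_0)$ by the chain rule over receivers. In the term of receiver $i$, condition also on $A_{-i}$, which can only increase it. The covariates and the earlier receivers' outcomes then carry no further information about $r_i$.

Given $A_i$, the pair formed by $r_{it}$ and the standardized sender outcomes in period $t$ is Gaussian. It has standard margins and cross-covariance $\pm\lambda_*\sqrt{2/s_*}\,A_i/d$. Let $A_i'$ be a copy of $A_i$, conditionally independent given $(R,A_{-i})$. By $\mathrm{KL}\le\chi^2$ and (A.3), the term of receiver $i$ is at most
$$
\mathbb E\Big(1-\frac{2\lambda_*^2\langle A_i,A_i'\rangle}{s_*d^2}\Big)^{-T}-1\ \le\ \frac{4T\lambda_*^2}{d^2}\,\mathbb E\langle A_i,A_i'\rangle\ \le\ \frac{8T\lambda_*^2N}n .
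$$
The first inequality uses $(1-x)^{-T}\le1+2Tx$ for $0\le Tx\le1/2$. The second uses (A.9), which gives $\mathbb E\langle A_i,A_i'\rangle\le2d^2N/n$.

There are at most $n/4$ receivers, so $\mathrm{KL}(P_\pm\|P_0)\le1/32$. By Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le1/4$. The maximal risk is therefore at least $3\lambda_*/4$.

**Upper bound, Step 1: privacy.** Put $\epsilon_1=\epsilon-1/2$. For a reported entry, the likelihood ratio of a link to a non-link is at most $(1+e^{\epsilon_1})/2$. The reverse ratio is at most $2e^{\epsilon_1}/(1+e^{\epsilon_1})$. Both bounds are at least one, and their product is $e^{\epsilon_1}$. So $\tilde A$ is $\epsilon_1$-link-private.

For neighbouring networks, $|W_0^k-W_0'^k|_{1,1}\le2k/d$. Also $|W_{ij}|\le9/d$. Given $W$, the two statistics of order $k$ therefore change by at most $20k/d$ in total. Their privacy cost is at most $\sum_k(4k^2)^{-1}<1/2$. By composition, the link release is $\epsilon$-link-private.

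**Upper bound, Step 2: the moment errors.** The matrix $E=W-W_0$ has independent centred entries, with variances at most $C(A_{ij}+e^{-\epsilon})/d^2$. Since $\|W_0\|_F^2\le F$,
$$\mathbb E\|W\|_F^2\le C(F+F^2e^{-\epsilon}).$$
For any fixed matrix $L$,
$$\mathbb E\langle L,\hat\Pi-\Pi\rangle^2\le C\|L\|_F^2/T.$$
This applies conditionally to $L=W$, which is independent of the panel. The Laplace errors in $\tilde b_0$ and $\tilde b_1$ have expected supremum over $\lambda$ at most $C/d$. They contribute at most $C/n\le C(TN)^{-1/2}$ to (6).

Let $(\lambda',\beta')$ minimize (6) over the parameter set, and put $\Pi'=\beta'B'$. Comparing the criterion at this point and at the truth gives
$$
\frac{|\operatorname{tr}(\Pi-\Pi')|}{\sqrt{nF}}+\frac{|\langle W,\Pi-\Pi'\rangle|}F\le\Lambda,\qquad \mathbb E\Lambda\le\frac C{\sqrt{TN}} . \tag{A.10}
$$

**Upper bound, Step 3: inversion.** We have $\|W_0\|_2\le1$. By the unitary dilation theorem (Sz.-Nagy, 1953), for each $x$ there is a positive measure of mass $|x|^2$ on the unit circle whose $k$th moment is $x^\top W_0^kx$ for all $k\ge0$. On that circle, $|\arg(1-\lambda z)|\le\arcsin\bar\lambda$, so
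$$
\operatorname{Re}\frac1{(1-\lambda z)(1-\lambda'z)}\ge\frac{1-2\bar\lambda^2}4>0 .
$$
Hence $x^\top BB'x\ge c|x|^2$ for all $x$.

Now $\Pi-\Pi'=BB'(a_0I+a_1W_0)$, where $a_0=\beta-\beta'$ and $a_1=\beta(\lambda-\lambda')-\lambda a_0$. Take the inner product with $a_0I+a_1W_0$. Since $\operatorname{tr}W_0=0$ and $\|W_0\|_F^2\ge F/8$,
$$
c\,(na_0^2+Fa_1^2)\le a_0\operatorname{tr}(\Pi-\Pi')+a_1\langle W_0,\Pi-\Pi'\rangle .
$$
Put $\Delta=|\lambda-\lambda'|+|\beta-\beta'|$. The Cauchy–Schwarz inequality, together with $F\le n$ and $|\beta|\ge1/b$, yields
$$
\Delta\le C\Big(\frac{|\operatorname{tr}(\Pi-\Pi')|}{\sqrt{nF}}+\frac{|\langle W_0,\Pi-\Pi'\rangle|}F\Big).
$$

It remains to replace $W_0$ by $W$. We have $|\langle E,\Pi-\Pi'\rangle|\le C\Delta Z$, where
$$
Z=\sum_{k\ge1}k\bar\lambda^{k-1}|\langle E,W_0^k\rangle|,\qquad \mathbb EZ^2\le CF/d^2 .
$$
With (A.10), this gives $\Delta\le C\Lambda+C\Delta Z/F$. By Chebyshev's inequality, $CZ/F\le1/2$ outside an event of probability at most $C/(nd)$. Since $\Delta$ is bounded,
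$$
\mathbb E\Delta\le C\,\mathbb E\Lambda+C/n\le C(TN)^{-1/2}.
$$
This completes the proof. ∎
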